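# SHFedMTL: Selective Hierarchical Federated Multi-Task Learning at Single-Task Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated multi-task learning (MTL), each base station (BS) trains one task with its terminals, and a server couples the tasks. The convergence theorem of Yi et al. freezes this coupling and charges every BS according to the hardest task. We show that the full problem, with any convex coupling and any number of tasks, can be solved while each BS runs only as many iterations as its own task requires, up to logarithmic factors. This number is an explicit index of the singular values of the task's data. It is at most the model dimension and at most $1+\kappa^{1/3}$, where $\kappa$ is the condition number, and it is logarithmic in $\kappa$ under geometric spectral decay. The result holds for linear models with arbitrary smooth convex losses, and a BS needs only the sum of its terminals' messages. A lower bound shows that the index is optimal up to logarithmic factors in the matrix-vector product model.

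**Index Terms**—Federated Learning, Multi-Task Learning, Mobile Edge Computing, Cutting-Plane Methods

## I. Introduction

Cellular networks offer a natural architecture for learning related tasks. Terminals keep the data, each BS aggregates the updates of one task, and a server links the models. Every exchange between a BS and its terminals consumes resources, so the number of these exchanges largely decides whether training fits a budget.

Building on CoCoA [2] and MOCHA [3], Yi et al. [1] analyze such a system with the multi-task reference model held fixed. The proof of their Theorem 1 contracts the dual error by $1-\beta$ per BS iteration. Here $1/\beta$ is set by the hardest task and can grow linearly with $\kappa$. Their stated iteration count has the prefactor $1-\beta$, but the contraction supports $1/\beta$, and we compare with the latter.

Several faster methods are known. CoCoA is accelerated in [4], and [5], [6] solve coupled quadratically regularized objectives with $\tilde O(\sqrt\kappa)$ gradients per task. Liu et al. [7] adapt to the Hessian spectrum and obtain a cube-root rate, but for a single quadratic; their extensions need a Lipschitz Hessian. Recent work [8], [9] obtains cube-root complexity for a single smooth convex function on the $\ell_1$ ball. Treating $N$ tasks as one function, however, merges their spectra and charges every BS for the difficult directions of all the others. Dong et al. [10] avoid this for sums of nonsmooth functions, but their total query count is governed by the sum of the dimensions.

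We propose selective hierarchical federated MTL (SHFedMTL), in which the server activates a BS only when the answer is certain to make progress. Our contributions are as follows.

1. We prove linear convergence of the duality gap of the full problem for any convex coupling, including learned task relationships.
2. We show that every BS $b$ simultaneously needs only $\tilde O(h_b)$ iterations, where $h_b$ is a spectral index of its own data. The number of tasks enters only through logarithms.
3. We derive a resource budget that is additive over tasks, and prove a nearly matching lower bound on the iterations of each BS.

The method uses several existing ideas: level methods [11], inscribed ellipsoids [12], Fitzpatrick's linearization of monotonicity [13], proximal dual steps [14], and randomized range finding [15]. Selective querying appears in [10], trading deep cuts against the movement of a center in [8], and removing large directions of a bilinear term in [16]. The new ingredient is a joint potential that retains acceleration for each task even though the tasks are queried at unrelated times.

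Section II states the problem, Section III describes the method, and Section IV analyzes it. Section V compares the bounds, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ BSs. The $N_b$ terminals of BS $b$ hold an arbitrary partition of $n_b$ samples $x_b^i\in\mathbb R^d$, and the largest local dataset has size $\tilde n_b$. With $W=(w_1,\dots,w_N)$, the objective is

$$
P(W)=\frac1N\Big[\sum_{b=1}^N\frac1{n_b}\sum_{i=1}^{n_b}\mathcal L_b^i(w_b^\top x_b^i)+\Psi(W)\Big].\tag{1}
$$

**Assumption 1.** Each $\mathcal L_b^i$ is convex and $(1/\gamma)$-smooth, and $\|x_b^i\|\le1$. The function $\Psi$ is proper, closed, $\lambda$-strongly convex and known to the server.

Theorem 1 of [1] concerns $\Psi=\sum_b\big(\frac{\lambda_1}2\|w_b\|^2+\frac{\lambda_2}2\|w_b-r\|^2\big)$ with fixed $r$, so $\lambda=\lambda_1+\lambda_2$. The coupled problem has $r=\frac1N\sum_bw_b$ and $\lambda=\lambda_1$. Learned relationships are also covered, since minimizing $\operatorname{tr}(W\Omega^{-1}W^\top)$ over unit-trace $\Omega\succ0$ gives the squared nuclear norm [17].

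Put

$$
\kappa=\frac1{\lambda\gamma},\qquad \chi=1+\sqrt\kappa,\qquad A_b=\sqrt{\kappa/n_b}\,[x_b^1\ \cdots\ x_b^{n_b}].
$$

Let $\sigma_{b,1}\ge\sigma_{b,2}\ge\cdots$ be the singular values of $A_b$, extended by zeros.

**Definition 1.** The *index* of task $b$ is $h_b=\min\{k\in\{1,2,\dots\}:\sigma_{b,k+1}\le k\}$.

If $h_b\ge2$, then $\sigma_{b,h_b}>h_b-1$. Since $\|A_b\|_F^2\le\kappa$, we have

$$
h_b\le\min\{d,\ 1+\sigma_{b,1},\ 1+\kappa^{1/3}\}\le\chi.\tag{2}
$$

### B. Problem Formulation

In one *BS iteration*, the BS broadcasts a message, each terminal makes one pass over its samples, and the BS receives the sum of the replies. Let $K_b$ be the total number of iterations of BS $b$. We use the cost model of [1], which charges BSs and terminals but not the server. For each resource type $j$, the constraint is

$$
\sum_{b=1}^NK_b\,(C_{j,\mathrm{BS}}+N_b\tilde n_bC_{j,\mathrm{dev}})\le C_{j,\mathrm{bud}}.\tag{3}
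$$

The goal is a duality gap of at most $\epsilon_D$ with every $K_b$ small.

## III. Selective Hierarchical Federated Multi-Task Learning

From now on, $W$ denotes the original model multiplied by $\sqrt\lambda$. Define

$$
\psi(W)=\Psi(W/\sqrt\lambda),\qquad g_b(\alpha_b)=\frac1{n_b}\sum_i(\mathcal L_b^i)^*\big(\sqrt{n_b/\gamma}\,\alpha_b^i\big).
$$

Both functions are 1-strongly convex. With $g=\sum_bg_b$ and $A=\operatorname{diag}(A_1,\dots,A_N)$, the primal and dual objectives satisfy

$$
NP(W)=g^*(A^\top W)+\psi(W),\qquad ND(\alpha)=-g(\alpha)-\psi^*(-A\alpha).
$$

By Fenchel duality their optimal values agree, and the optimal pair satisfies

$$
A_b^\top w_b^*\in\partial g_b(\alpha_b^*),\qquad -A\alpha^*\in\partial\psi(W^*).\tag{4}
$$

Let $\epsilon_0\ge P(0)-D(0)$ be a known finite bound. We may take $\epsilon_0=1$ if $\mathcal L_b^i\ge0$, $\mathcal L_b^i(0)\le1$ and $\Psi\ge\Psi(0)=0$. Strong convexity gives $\|(W^*,\alpha^*)\|^2\le2N\epsilon_0$.

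### A. Spectral Probing

Fix $\delta\in(0,1)$ and $q=\lceil\log_4(6N\chi/\delta)\rceil$. For $j=1,2,\dots$, BS $b$ draws a standard Gaussian vector $\omega_j$ and computes $y_j=(A_bA_b^\top)^q\omega_j$ in $q$ BS iterations. It stops at the first $j$ for which $y_j$ is within distance $j^{2q}$ of $\operatorname{span}(y_1,\dots,y_{j-1})$. It reports this span $V_b$ and the number $\theta_b=2j$ to the server.

Let $\Pi_b$ be the orthogonal projection onto $V_b$, and let $\Pi_b^\perp=I-\Pi_b$.

**Lemma 1.** With probability at least $1-\delta$, every $b$ satisfies

$$
2\dim V_b+1\le\theta_b\le12h_b,\qquad\|\Pi_b^\perp A_b\|\le\theta_b.\tag{5}
$$

The proof is in Appendix A. The rest of the method is deterministic, and we condition on (5).

### B. Terminal and BS Iterations

The method runs in stages. A stage starts from a pair $(W^0,\alpha^0)$ within distance $R$ of the optimum and halves this bound. Substitute $W^0+RW$ and $\alpha^0+R\alpha$ for the variables, and replace $\psi$ and $g$ by

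$$
\frac{\psi(W^0+RW)}{R^2}+\frac{\langle A\alpha^0,W\rangle}R,\qquad \frac{g(\alpha^0+R\alpha)}{R^2}-\frac{\langle A^\top W^0,\alpha\rangle}R.
$$

This preserves (4), strong convexity and the separability of $g$. Within a stage we may therefore assume $\|(W^*,\alpha^*)\|\le1$.

Let $\Gamma_b=\chi\Pi_b+\theta_b\Pi_b^\perp$. The server describes task $b$ by

$$
z_b=(w_b,\alpha_b,\zeta_b,\tau_b)\in\mathbb R^d\times\mathbb R^{n_b}\times\mathbb R^d\times\mathbb R,
$$

where $\Gamma_b\zeta_b$ is its guess for $A_b\alpha_b$. With $\Gamma=\operatorname{diag}(\Gamma_b)$, define the *model gap* and the *excess* of a task by

$$
\begin{aligned}
G(z)&=\chi\sum_b\tau_b+\tfrac12\|\alpha\|^2+\psi(W)+\psi^*(-\Gamma\zeta),\\
e_b(z_b)&=\langle w_b,\Gamma_b\zeta_b\rangle-\tfrac12\|\alpha_b\|^2-\chi\tau_b.
\end{aligned}
$$

The function $G-\frac12\|(W,\alpha)\|^2$ is convex. The Fenchel–Young inequality gives

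$$
\sum_be_b(z_b)\ge-G(z).\tag{6}
$$

Extend the optimum to a point $z^*$ by requiring $\Gamma_b\zeta_b^*=A_b\alpha_b^*$ and $e_b(z_b^*)=0$. By (5), $\|\zeta^*\|^2\le2$. Also, $\chi\sum_b|\tau_b^*|\le(\sqrt\kappa+1)/2$. Together with (4), these give

$$
\|z^*\|\le2,\qquad G(z^*)=0.\tag{7}
$$

Suppose BS $b$ is queried at $z_b=(w,\alpha,\zeta,\tau)$. Its terminals compute

$$
\alpha^+=\arg\min_{a}\Big\{g_b(a)-\langle A_b^\top w,a\rangle+\frac{\theta_b}2\|a-\alpha\|^2\Big\},\qquad p=\alpha-\alpha^+.\tag{8}
$$

This is one scalar problem per sample. The answer defines a *cut*, the following affine function of $z'=(w',\alpha',\zeta',\tau')$:

$$
\begin{aligned}
c(z')={}&\langle A_b\alpha^+,w'-w\rangle+\langle w,\Gamma_b\zeta'\rangle+\theta_b\langle p,\alpha'-\alpha^+\rangle\\
&-\langle\alpha^+,\alpha'\rangle+\tfrac12\|\alpha^+\|^2-\chi\tau'.
\end{aligned}
$$

**Lemma 2.** If $\|z_b\|\le2$, then

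$$
c(z_b^*)\le0,\qquad c(z_b)\ge e_b(z_b)+\theta_b\|p\|^2,\qquad\|\nabla c\|\le105\chi^2.\tag{9}
$$

Moreover, there are a subspace $U_b$ with $\dim U_b\le\theta_b$ and a linear map $L_b$ with $\|L_b\|\le2\theta_b$, both independent of the query, such that

$$
\operatorname{dist}(\nabla c-L_bz_b,\ U_b)\le3\theta_b\|p\|.\tag{10}
$$

*Proof.* By (8), $A_b^\top w+\theta_bp\in\partial g_b(\alpha^+)$. Substitution gives

$$
c(z_b^*)=\langle A_b^\top(w-w_b^*)+\theta_bp,\ \alpha_b^*-\alpha^+\rangle+\tfrac12\|\alpha_b^*-\alpha^+\|^2.
$$

This is nonpositive by (4) and the strong monotonicity of $\partial g_b$. Substitution also gives $c(z_b)=e_b(z_b)+(\theta_b+\frac12)\|p\|^2$.

Proximal maps are nonexpansive, so

$$
\|\alpha^+-\alpha_b^*\|\le\|\alpha-\alpha_b^*\|+\sqrt\kappa\,\|w-w_b^*\|\le3\chi.
$$

Hence $\|\alpha^+\|\le4\chi$ and $\|p\|\le6\chi$. The norm bound now follows from $\theta_b\le12\chi$ and

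$$
\nabla c=(A_b\alpha^+,\ \theta_bp-\alpha^+,\ \Gamma_bw,\ -\chi).
$$

Finally, take $U_b=V_b\times\{0\}\times V_b\times\mathbb R$ and $L_bz_b=(\Pi_b^\perp A_b\alpha,-\alpha,\theta_b\Pi_b^\perp w,0)$. Modulo $U_b$, the vector $\nabla c-L_bz_b$ equals $(-\Pi_b^\perp A_bp,(\theta_b+1)p,0,0)$. The remaining claims follow from (5). ∎

### C. Server Iterations

Set

$$
\Lambda=6\log(25N\chi),\quad\eta_l=\frac{2^l}{64N},\quad\rho_{b,l}^2=\frac{\eta_l}{8\theta_b\sqrt\Lambda},\quad Q_b=\lceil8000\,\theta_b\Lambda^{3/2}\rceil.
$$

Each task has a level $l_b$, and $\eta_{l_b}$ is the excess currently tolerated for it. For each $0\le l\le l_b$, the server keeps a *record* consisting of a subspace $Y_{b,l}$ and a polyhedron $\mathcal K_{b,l}$ in the space of $z_b$. In a new record, the subspace is $\{0\}$ and the polyhedron is the whole space.

Let $\mathbb B$ be the unit ball. The server chooses its queries by solving

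$$
\begin{aligned}
\Phi=\min_{z,S}\quad&\sum_b\sum_{l\le l_b}\Big(\|z_b\|^2+\|\Pi_{Y_{b,l}}z_b\|^2-2\rho_{b,l}^2\log\det S_{b,l}\Big)\\
\text{s.t.}\quad&\|z\|\le2,\qquad G(z)\le-\tfrac18,\\
&0\prec S_{b,l}\preceq I,\qquad z_b+\rho_{b,l}S_{b,l}\mathbb B\subseteq\mathcal K_{b,l}.
\end{aligned}\tag{11}
$$

The constraints are convex. The objective is nonnegative and strictly convex with compact sublevel sets, so (11) has a unique solution whenever it is feasible.

**Procedure 1 (one stage).** Start with $l_b=0$ and one new record for each task, and repeat the following steps.

1. Let $\hat z$ minimize $G$ subject to $\|z\|\le2$ and $c(z_b)\le0$ for all cuts of this stage. If $G(\hat z)\ge-1/8$, return $(\hat W,\hat\alpha)$.
2. Solve (11) for $z$. Choose a task $b$ with $e_b(z_b)>\eta_{l_b}$, and put $l=l_b$.
3. If $\operatorname{dist}(z_b,Y_{b,l})>2\sqrt\Lambda\,\rho_{b,l}$, replace $Y_{b,l}$ by $Y_{b,l}+\mathbb Rz_b$ and go to Step 1.
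4. Otherwise, query BS $b$ at $z_b$ and intersect $\mathcal K_{b,l}$ with $\{c\le\theta_b\|p\|^2+\eta_l\}$. If this record now has $Q_b$ cuts, increase $l_b$ by one and open a new record.

**Algorithm 1 (SHFedMTL).**

1. Run the probing. Set $(W^0,\alpha^0)=0$ and $R=\sqrt{2N\epsilon_0}$.
2. Run $\lceil\log_4(\chi^6\epsilon_0/\epsilon_D)\rceil$ stages. After each, add $R(\hat W,\hat\alpha)$ to $(W^0,\alpha^0)$ and halve $R$.
3. Using the unshifted $g$ and $\psi$, output $\alpha=\nabla g^*(A^\top W^0)$ and $W=\nabla\psi^*(-A\alpha)$.

*Remark.* The dual vectors stay on the terminals. Let $\mathcal S_b$ be the span of the earlier answers $\alpha^+$ of task $b$ in the current stage. By induction, both server programs are invariant under the reflection that negates $\mathcal S_b^\perp$. Their optimal $\alpha_b$ is unique, so it lies in $\mathcal S_b$. Likewise, each optimal $S_{b,l}$ is block diagonal, with the identity on $\mathcal S_b^\perp$.

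The server therefore needs only $A_b\alpha^+$ and the inner products among the answers, all of which are sums over terminals. It specifies $\alpha_b$ by its coefficients. The $m$-th query to a BS in a stage thus uses messages of $d+O(m)$ numbers.

## IV. Resource-Aware Analysis of SHFedMTL

### A. Convergence Analysis

We first adapt the volume inequality for inscribed ellipsoids [12] to ellipsoids with bounded axes. The proof is in Appendix B.

**Lemma 3.** Let $J(z,S)=\|z\|^2-2\rho^2\log\det S$. Suppose a closed convex set $\mathcal K$ contains $z+\rho S\mathbb B$ and $z'+\rho S'\mathbb B$, where $0\prec S,S'\preceq I$ and $z\notin z'+\rho S'\mathbb B$. Put $\bar z=(z+z')/2$. Then some $0\prec\bar S\preceq I$ satisfies $\bar z+\rho\bar S\mathbb B\subseteq\mathcal K$ and

$$
J(\bar z,\bar S)\le\tfrac12J(z,S)+\tfrac12J(z',S')-\rho^2\log\tfrac98.
$$

**Lemma 4.** Procedure 1 is well defined and terminates. It queries each BS $b$ at most $Q_b\log_2(8N)$ times and returns a point within distance $1/2$ of $(W^*,\alpha^*)$.

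*Proof.* By (7) and (9), $z^*$ is always feasible in Step 1. If the procedure returns, strong convexity gives

$$
\tfrac12\|(\hat W,\hat\alpha)-(W^*,\alpha^*)\|^2\le G(z^*)-G(\hat z)\le\tfrac18.
$$

This proves the distance claim. For the other claims, we bound $\Phi$ from both sides. Let $m_{b,l}$ be the number of cuts in a record, and let $E=\sum_b\eta_{l_b}$.

*Lower bound.* Let $(z,S)$ and $(z',S')$ be consecutive solutions of (11), with values $\Phi$ and $\Phi'$. Restricted to the old records, the second is feasible for the first program. A newly opened record only adds a nonnegative term.

Suppose Step 4 was executed in between. By (9) and the choice of $b$, the new halfspace excludes $z_b$. Apply Lemma 3 to the affected record, and take the midpoints of all other variables. This gives a feasible point of the first program, so

$$
\Phi\le\tfrac12(\Phi+\Phi')-\rho_{b,l}^2\log\tfrac98.
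$$

Hence $\Phi'\ge\Phi+\rho_{b,l}^2/5$.

Suppose instead that Step 3 was executed. Let $v$ be the unit vector along the component of $z_b$ orthogonal to the old $Y_{b,l}$. The objective gains the term $\langle v,\cdot\rangle^2$. By strong convexity of the old objective,

$$
\Phi'-\Phi\ge\|z_b'-z_b\|^2+\langle v,z_b'\rangle^2\ge\tfrac12\langle v,z_b\rangle^2\ge2\Lambda\rho_{b,l}^2.
$$

Summing over all earlier steps gives

$$
\Phi\ge\sum_{b,l}\rho_{b,l}^2\big(m_{b,l}/5+2\Lambda\dim Y_{b,l}\big).\tag{12}
$$

*Upper bound.* Suppose Step 1 does not return and $E\le1/8$. We construct a feasible point of (11) with center $\hat z$.

Fix a record and drop its subscripts. Let $F=U_b+L_bY$, and let $S$ equal $e^{-\Lambda/2}I$ on $F$ and $I$ on $F^\perp$. Every cut in the record was made at a point within $2\sqrt\Lambda\rho$ of $Y$. Hence (10) gives

$$
\operatorname{dist}(\nabla c,F)\le4\sqrt\Lambda\,\theta\rho+3\theta\|p\|.
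$$

By (9) and $\Lambda\le150N\chi$,

$$
e^{-\Lambda/2}\|\nabla c\|\le\frac1{100N\chi}\le(512N\sqrt\Lambda)^{-1/2}\le\theta\rho.
$$

Using $3\rho\|p\|\le\|p\|^2+\frac94\rho^2$, we obtain

$$
\rho\|S\nabla c\|\le\theta\|p\|^2+\big(4\sqrt\Lambda+\tfrac{13}4\big)\theta\rho^2\le\theta\|p\|^2+\eta.
$$

Since $c(\hat z_b)\le0$, the ellipsoid $\hat z_b+\rho S\mathbb B$ lies in $\mathcal K$. Thus (11) is feasible.

Because $E\le1/8$, each task has at most $\log_2(16N)\le\Lambda$ records. The quadratic terms therefore total at most $2\Lambda\|\hat z\|^2\le8\Lambda$. Also, $-2\log\det S\le\Lambda(\theta+\dim Y)$, and $\sum_{b,l}\Lambda\theta_b\rho_{b,l}^2\le\sqrt\Lambda E/4\le\Lambda$. Hence

$$
\Phi\le9\Lambda+\sum_{b,l}\rho_{b,l}^2\Lambda\dim Y_{b,l}.\tag{13}
$$

*Induction.* Combining (12) and (13) gives

$$
\sum_{b,l}\rho_{b,l}^2\big(m_{b,l}/5+\Lambda\dim Y_{b,l}\big)\le9\Lambda.\tag{14}
$$

A record with $l<l_b$ has $Q_b$ cuts, so it contributes at least $200\Lambda\eta_l$ to the left side. Since $\sum_b\sum_{l<l_b}\eta_l=E-1/64$, it follows that

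$$
E\le\frac1{64}+\frac9{200}<\frac1{16}.
$$

By (6), the solution of (11) has total excess at least $1/8>E$. The task required in Step 2 therefore exists. One pass through the loop at most doubles $E$, so $E\le1/8$ at the next pass. Initially $E=1/64$, which completes the induction.

Every query is thus made at a level with $\eta_l<1/16$, and there are at most $\log_2(8N)$ such levels. Finally, (14) also bounds the number of executions of Step 3, so the procedure terminates. ∎

**Theorem 1.** Let Assumption 1 hold and let $0<\epsilon_D\le\epsilon_0$. With probability at least $1-\delta$, SHFedMTL returns a pair with $P(W)-D(\alpha)\le\epsilon_D$, and simultaneously for every $b$,

$$
K_b\le\bar K_b:=C\,h_b\Big(\log^{5/2}(2N\chi)\,\log\frac{2\chi\epsilon_0}{\epsilon_D}+\log\frac1\delta\Big),\tag{15}
$$

where $C$ is an absolute constant.

*Proof.* Condition on (5). By Lemma 4, after the last stage $\|W^0-W^*\|^2\le2N\epsilon_D/\chi^6$. The maps $\nabla g^*$ and $\nabla\psi^*$ are 1-Lipschitz and $\|A\|^2\le\kappa$, so the output satisfies $\|W-W^*\|\le\kappa\|W^0-W^*\|$. The definition of the output and the smoothness of $g^*$ now give

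$$
\begin{aligned}
N\big(P(W)-D(\alpha)\big)&=g^*(A^\top W)-g^*(A^\top W^0)-\langle\alpha,A^\top(W-W^0)\rangle\\
&\le\tfrac\kappa2(1+\kappa)^2\|W^0-W^*\|^2\le N\epsilon_D.
\end{aligned}
$$

Probing costs BS $b$ at most $6h_bq$ iterations. Each stage costs at most $Q_b\log_2(8N)$ queries and one broadcast of the new center. The output costs one more iteration. Adding these counts and using $\theta_b\le12h_b$ proves (15). ∎

*Remark.* The bound does not depend on the coupling strength, the number of terminals, the partition of the samples or the data of other tasks. Since $h_b\le d$, restricting messages to $d$ numbers changes only logarithmic factors.

### B. Resource Budget and Optimality

Substituting (15) into (3) gives a counterpart of Theorem 2 of [1] for the full problem.

**Corollary 1.1.** With probability at least $1-\delta$, the target $\epsilon_D$ is reached within budget if, for every resource $j$,

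$$
\sum_b\bar K_b\,(C_{j,\mathrm{BS}}+N_b\tilde n_bC_{j,\mathrm{dev}})\le C_{j,\mathrm{bud}}.
$$

To see that $h_b$ is necessary even without coupling, consider the least-squares tasks

$$
\min_w\ \tfrac12\|B^\top(w-u)\|^2+\tfrac12\|w\|^2,\qquad\|u\|\le1,\quad BB^\top\preceq A_bA_b^\top.\tag{16}
$$

Each has index at most $h_b$. Given $u$, every dual vector formed by SHFedMTL on such a task is $B^\top v$ for a known $v$. A BS iteration can thus be simulated by one product with $BB^\top$, as can a gradient query.

**Theorem 2.** Let $k=h_b-1$ exceed an absolute constant. Suppose a randomized method is given $u$, makes $K$ products with $BB^\top$, and solves every task (16) to error $k^{-4}/2$ with probability at least $1-1/k$. Then $K=\Omega(k/\log k)$.

The proof, in Appendix C, follows the Wishart arguments of [18], [19].

## V. Comparison with Existing Bounds

We report no simulations. Table I compares the guarantees.

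**Table I. Iterations of BS $b$, omitting logarithms.**

| Method | Setting | Iterations |
|---|---|---|
| Yi et al. [1] | Frozen reference model | $1/\beta$, which can be of order $\kappa$ |
| Accelerated methods [5], [6] | Quadratic coupling | $1+\max_{b'}\sigma_{b',1}$ |
| Spectral method [7] on the stacked problem | Quadratic losses and coupling | Index of the merged spectrum |
| Dong et al. [10] | Coupling through shared coordinates | $d$ on average |
| **SHFedMTL** | **Smooth losses, any convex coupling** | $h_b$ **for every** $b$ |

Three cases illustrate the difference.

1. For arbitrary normalized data, (2) replaces $\sqrt\kappa$ by $\kappa^{1/3}$ for every $N$. The merged index can be of order $\min\{(N\kappa)^{1/3},\sqrt\kappa\}$.
2. If $\sigma_{b,i}^2\le\kappa i^{-s}$, then $h_b\le\lceil\kappa^{1/(s+2)}\rceil$.
3. If $\sigma_{b,i}^2=\kappa2^{-i}$ for $i\le d$ and $N,d\ge\sqrt\kappa$, then the three middle rows are all $\Omega(\sqrt\kappa)$, whereas $h_b=O(\log\kappa)$.

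The guarantee concerns the number of BS iterations, not latency. The BSs are activated one at a time, each query passes through the server, and the server is assumed to solve its convex programs exactly. The constants are large. Local solvers may still be better when different terminals hold nearly orthogonal data, and stochastic methods may visit fewer samples.

## VI. Conclusion

Up to logarithmic factors, convex coupling does not increase the worst-case number of iterations that a BS must perform. Each task is charged according to its own spectrum, which yields an additive resource budget. Whether the same counts can be reached in $\tilde O(\max_bh_b)$ parallel rounds remains open.

## Appendix A: Proof of Lemma 1

Fix $b$, write $h=h_b$ and $H=(A_bA_b^\top)^q$, and let $P_j$ project onto the orthogonal complement of $y_1,\dots,y_{j-1}$. Jensen's inequality gives $\|P_jA_b\|^{2q}\le\|P_jH\|$.

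Given $P_j$, we have $\|P_jy_j\|\ge\|P_jH\|\,|\xi|$ for a standard normal $\xi$. So if $\|P_jA_b\|>2j$, the probability of stopping at step $j$ is at most $4^{-q}$.

We use [15, Theorem 10.5]: if $\Pi$ projects onto the range of $H\Omega$, where $\Omega$ is standard Gaussian with $k+s$ columns and $k,s\ge2$, then

$$
\mathbf E\|(I-\Pi)H\|_F\le\Big(1+\frac k{s-1}\Big)^{1/2}\Big(\sum_{i>k}\sigma_i(H)^2\Big)^{1/2}.
$$

If $k+s>d$, the left side is zero. Take $k=h+1$, $s=h+2$ and $j=2h+4$. Then

$$
\mathbf E\|P_jy_j\|\le\mathbf E\|P_jH\|_F\le\sqrt{2\kappa}\,h^{2q-1}.
$$

By Markov's inequality, probing continues past this $j$ with probability at most $\sqrt{2\kappa}\,4^{-q}$.

The failure probability for task $b$ is therefore at most $(2h+4+\sqrt{2\kappa})4^{-q}\le6\chi4^{-q}\le\delta/N$. On success, $\theta_b\le4h+8\le12h$ and $\dim V_b\le\theta_b/2-1$. A union bound over $b$ finishes the proof. ∎

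## Appendix B: Proof of Lemma 3

By scaling, assume $\rho=1$. Put $u=(z'-z)/2$, so that

$$
\|\bar z\|^2=\tfrac12\|z\|^2+\tfrac12\|z'\|^2-\|u\|^2.\tag{17}
$$

Simultaneous diagonalization gives $S^2=TT^\top$ and $S'^2=T\Delta^2T^\top$ with $\Delta=\operatorname{diag}(d_i)\succ0$. The ellipsoids are $z+T\mathbb B$ and $z'+T\Delta\mathbb B$, and $\|T\|,\|T\Delta\|\le1$.

*Case 1: some $d_i\le1/2$.* Let $\bar T=T(I+\Delta)/2$ and $\bar S^2=\bar T\bar T^\top\preceq I$. Convexity gives $\bar z+\bar S\mathbb B\subseteq\mathcal K$. Moreover,

$$
\frac{\det\bar S^2}{\det S\det S'}=\prod_i\frac{(1+d_i)^2}{4d_i}\ge\frac98.
$$

Together with (17), this proves the claim.

*Case 2: all $d_i>1/2$.* Let $X=T\Delta T^\top$. Then $X\preceq(S^2+S'^2)/2\preceq I$, $\det X=\det S\det S'$ and $X\preceq2S'^2$. Since $z$ lies outside the second ellipsoid, $u^\top X^{-1}u\ge1/8$.

For any $v$, put $a=\|T^\top v\|$, $a'=\|\Delta T^\top v\|$ and $s=\langle v,u\rangle$. The support function of $\mathcal K-\bar z$ at $v$ is at least $\mu=\max\{a-s,a'+s\}\ge0$. By Cauchy–Schwarz,

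$$
\mu^2-s^2=(\mu+s)(\mu-s)\ge aa'\ge v^\top Xv.
$$

Hence $\bar z+(X+uu^\top)^{1/2}\mathbb B\subseteq\mathcal K$.

The matrix $X+uu^\top$ has at most one eigenvalue above 1, and that eigenvalue is at most $1+\|u\|^2$. Truncate it to 1 and call the result $\bar S^2$. Then

$$
\log\det\bar S^2\ge\log\det X+\log\tfrac98-\|u\|^2.
$$

Combining this with (17) proves the claim. ∎

## Appendix C: Proof of Theorem 2

Since $\sigma_{b,k}>k$, the family (16) contains every $BB^\top\preceq k^2I$ supported on the top $k$ left singular vectors of $A_b$. Work in that subspace. Let $BB^\top=\frac k9ZZ^\top$, where $Z$ is a $k\times n$ standard Gaussian matrix and $n\in\{k-1,k\}$. This matrix is admissible with probability $1-o(1)$, since $\|Z\|\le3\sqrt k$ with that probability.

*A solver determines $n$.* The minimizer of (16) is $u-Tu$, where $T=(I+BB^\top)^{-1}$. One run, followed by projection onto the unit ball, therefore gives $Tu$ to within $k^{-2}$. Starting from a uniformly random unit vector, $m=\Theta(\log k)$ runs give $T^mu$ to within $m/k^2$ with probability $1-o(1)$.

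If $n=k$, then $\sigma_{\min}(Z)\ge c_1/\sqrt k$ with probability at least $0.9$, for an absolute constant $c_1>0$ [20]. In that event $\|T^mu\|\le1/k$ for a suitable $m$. If $n=k-1$, then $T$ fixes a unit vector, so $\|T^mu\|\ge k^{-3/4}$ with probability $1-o(1)$. Thus $mK$ products distinguish the two cases with advantage $0.9-o(1)$.

*Few products cannot determine $n$.* We may assume that the queries are orthonormal. Rotate the first query to the first coordinate vector. Decomposing the other rows of $Z$ along its first row gives

$$
ZZ^\top=aa^\top+(0\oplus\tilde Z\tilde Z^\top),\qquad a=(\sqrt\xi,\omega).
$$

Here $\xi$ is chi-square with $n$ degrees of freedom, $\omega$ is standard Gaussian in $\mathbb R^{k-1}$, and $\tilde Z$ is a $(k-1)\times(n-1)$ standard Gaussian matrix. The three are independent, and the answer reveals only $a$.

Repeating this argument, the first $t\le k/2$ answers depend on $n$ only through independent chi-square variables with $n,\dots,n-t+1$ degrees of freedom. The Hellinger affinity of the chi-square laws with $\nu$ and $\nu-1$ degrees of freedom is

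$$
\frac{\Gamma(\nu/2-1/4)}{\sqrt{\Gamma(\nu/2)\,\Gamma(\nu/2-1/2)}}=e^{-O(1/\nu)},
$$

where $\Gamma$ now denotes the gamma function. The two transcripts therefore have total variation distance $O(\sqrt{t/k})$. Hence $mK=\Omega(k)$. ∎
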